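# From Spectra to the Observed Loss: Sharp Schedule Laws at Infinite and Finite Width

Claude

*Autonomous unpublished manuscript*

**Abstract.** The loss of online SGD on linear random features solves a Volterra equation with a forcing term and a memory kernel. Wang, Liu and Chen characterized power laws for each component and found the order at which a joint learning-rate and batch-size schedule transforms them. We strengthen both results. First, we give an if-and-only-if spectral criterion for the clean loss itself, which can be a power law when neither component is. Second, we determine the schedule response with its leading constant for every memory exponent, including the excluded value $q_{\mathcal K}=1$. We assume neither monotonicity, nor a continuum approximation, nor subcritical feedback, and we derive the clean exponent. On the long-memory destroy boundary, a new exponent appears that varies continuously with the schedule's amplitude. Third, for realized power-law random features, the ratio of the risk to its deterministic equivalent tends to one uniformly over admissible schedules, on the whole phase map and up to the finite-width cutoff.

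## 1 Introduction

A power law fitted to a short training run is useful when we know what produces it and how it responds to a new schedule. Wang, Liu and Chen [1] study both questions for online SGD on linear random features. Their *componentwise spectral criterion* ties power-law forcing and memory to two weighted spectral masses. Their *schedule transformation theorem* gives the order of the noisy–clean gap when memory decays like $T^{-q_{\mathcal K}}$ and the ratio of batch size to learning rate grows like $T^\vartheta$.

Three questions remain.

The first concerns *origin*. The criterion in [1] applies to the components, but an experiment measures the loss.

The second concerns *transfer*. The schedule theorem takes the clean exponent and uniform feedback stability as hypotheses. It gives no discrete constants for $q_{\mathcal K}>1$, and it excludes $q_{\mathcal K}=1$, the value that [1] fits to language models.

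The third concerns *realization*. The full-risk formulas in [1] for power-law random features (PLRF) describe a deterministic equivalent (DE). Their transfer to a drawn feature matrix is assumed.

### 1.1 Contributions and findings

- **A spectral criterion for the loss (Theorem 1).** The clean loss is regularly varying exactly when one combined spectral mass is. No regularity of either component is assumed.
- **Realized spectra (Theorem 2).** We compute both empirical masses to leading order and prove the DE asymptotically exact for all training filters simultaneously. This proves two assumptions of [1]: fixed-sequence transfer and high-source forcing closure.
- **Sharp schedule transformation (Theorem 3).** We characterize all schedules whose gap vanishes, find the leading constant on every decaying branch, and derive the clean exponent. We also resolve the destroy boundary.
- **The law for realized SGD (Theorem 4).** The finite-width risk equals its DE up to a factor $1+o_{\mathbb P}(1)$, uniformly over admissible schedules and noise levels.

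### 1.2 Related work

**Spectral conditions for power laws.** Velikanov and Yarotsky [2] derive a spectral power law from the loss of full gradient descent. For stationary SGD, [3, 4] obtain the signal- and noise-dominated constants from power-law hypotheses, and [5] treats normalized row sampling. Theorem 1 recovers the constants of [3, 4]. It adds the converse, irregular components and varying schedules.

**Schedule response.** Intrinsic-time functional laws come from [6] and are optimized in [7, 8]. Asymptotic equivalents for warmup–stable–decay schedules with decoupled coordinates appear in [9]. Feedback for averaged SGD is controlled through a doubling constant in [10]. The long-memory constants in Theorem 3 are due to [1]. We also adapt their endpoint splitting and prefix–tail argument.

**Random features.** The PLRF deterministic equivalent and its feature-distortion term come from [11]. Risk and eigenvalue orders for sketches appear in [12, 13], and dimension-free ridge equivalents in [14, 15].

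Closest to our finite-width results, Wen et al. [16] establish the distortion bias for realized sketches and finite-norm targets. They also obtain sharp SGD asymptotics for constant and polynomially decaying learning rates. Cheng [17] studies dimension-free laws for spectral filters. We have not compared the technical statements of [16, 17] with ours, and we claim no priority for the distortion term or for single-filter equivalents. Our finite-width contribution is the statement over all admissible joint schedules and all $(\alpha,\beta)$.

## 2 Problem setup and exact dynamics

### 2.1 Online SGD on frozen features

Inputs are $\mathcal N(0,\Lambda)$ in $\mathbb R^d$, with $\Lambda=\operatorname{diag}(\lambda_j)\succ0$. Labels are linear with coefficient vector $\theta$, plus independent centered noise of variance $\sigma^2$. The feature matrix $W\in\mathbb R^{d\times m}$ has independent $\mathcal N(0,1/m)$ entries. A linear readout starts at zero and is trained on half the squared error, using fresh batches of size $B_s\ge1$ and learning rates $\eta_s>0$. Put
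$$
T_t=\sum_{s<t}\eta_s,\qquad a_s=\frac{\eta_s^2}{B_s},\qquad r(u)=\frac{B_s}{\eta_s}\ \text{ on }[T_s,T_{s+1}),\qquad V(T)=\int_0^T\frac{du}{r(u)}.
$$
Let $b=\Lambda^{1/2}\theta$, and let $(\hat\lambda_j,\hat u_j)$ be the eigenpairs of $\hat H=\Lambda^{1/2}WW^\top\Lambda^{1/2}$ in decreasing order. Define
$$
\nu_W^{\mathcal F}=\sum_j\langle\hat u_j,b\rangle^2\delta_{\hat\lambda_j},\qquad \nu_W^{\mathcal K}=\sum_j\hat\lambda_j^2\delta_{\hat\lambda_j}.
$$

### 2.2 Forcing, memory and feedback

Set $q_s(\lambda)=1-2\eta_s\lambda+(1+1/B_s)\eta_s^2\lambda^2$ and $Q_{s,t}=\prod_{i=s}^{t-1}q_i$. Two finite measures $\nu^{\mathcal F},\nu^{\mathcal K}$ on $[0,\bar\lambda]$ determine
$$
F_t=\int Q_{0,t}\,d\nu^{\mathcal F},\qquad \Psi_{t,s}=\int Q_{s+1,t}\,d\nu^{\mathcal K},\qquad K_{t,s}=a_s\Psi_{t,s},
$$
$$
R_{\sigma,t}=F_t+\sum_{s<t}K_{t,s}(R_{\sigma,s}+\sigma^2).\tag{1}
$$
For the empirical measures, $R_{\sigma,t}$ is exactly the expected excess risk given $W$ [1, Appendix C.1]. Write $Z_t=R_{\sigma,t}-R_{0,t}$ for the gap and $\kappa_t=\sum_{s<t}K_{t,s}$ for the row sum. As in [1], all schedules satisfy, for a fixed $\delta\in(0,1)$,
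$$
\eta_s(1+1/B_s)\bar\lambda\le2-\delta.\tag{2}
$$

A *fixed system* has $\nu^{\mathcal K}=\sum_{j\ge1}\lambda_j^2\delta_{\lambda_j}$ and $\nu^{\mathcal F}=\sum_{j\ge1}b_j^2\delta_{\lambda_j}\ne0$, both finite, with $\lambda_j>0$ and one schedule satisfying $T_t\to\infty$. Its risk is defined by (1), and its profiles are
$$
f(T)=\int e^{-2T\lambda}\,d\nu^{\mathcal F},\qquad k(T)=\int e^{-2T\lambda}\,d\nu^{\mathcal K}.
$$
Omitting an approximation floor loses nothing. If $\nu^{\mathcal F}$ has an atom $R_{\rm app}$ at zero, then $R_{\sigma,t}-R_{\rm app}$ solves (1) with the atom removed and noise variance $\sigma^2+R_{\rm app}$.

## 3 When does the observed loss follow a power law?

We consider two classes of schedules for a fixed system.

- **(S1)** The schedule is constant and $\kappa:=\frac\eta B\sum_j\frac{\lambda_j}{2-(1+1/B)\eta\lambda_j}<1$.
- **(S2)** We have $r(u)\to\infty$, $r(u)\le Cr(v)$ for $u\le v$, and $\int_0^\infty k(u)\,du/r(u)<\infty$. Here $\kappa:=0$.

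Let $M(T)=\sum_{T_s<T}a_sR_{0,s}$ be the mini-batch variance injected before time $T$.

**Theorem 1 (Spectral criterion for the loss).** *Assume (S1) or (S2).*

*(a) Under (S1), and under (S2) when $\sum_sa_sF_s=\infty$, we have $M(T)\sim(1-\kappa)^{-1}\sum_{T_s<T}a_sF_s$. If $\sum_sa_sF_s<\infty$, then $M(T)\to M_\infty\in(0,\infty)$.*

*(b) For $h$ regularly varying with index $-q<0$, the following are equivalent:*

1. $(1-\kappa)R_{0,t}\sim h(T_t)$;
2. $G(T):=f(T)+M(T)k(T)\sim h(T)$;
3. $\Xi(T):=\nu^{\mathcal F}((0,1/T])+M(T)\,\nu^{\mathcal K}((0,1/T])\sim 2^qh(T)/\Gamma(q+1)$.

By (a), the weight $M(T)$ can be replaced by a constant or by an explicit sum of forcing values.

**Power-law components are not necessary.** Give the eigenvalue $i^{-2}$ multiplicity $n_i\in\{1,2\}$, according to the parity of $\lfloor\log_2i\rfloor$, and use a schedule in (S1). Place target mass $(2-n_i)i^{-4}$ at $i^{-2}$ for $i\ge i_0$. By (a),
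$$
M_\infty=\frac{\eta}{B(1-\kappa)}\int\frac{\nu^{\mathcal F}(d\lambda)}{\lambda[2-(1+1/B)\eta\lambda]},
$$
which is below one for large $i_0$. Add target mass at $\lambda=1$ until $M_\infty=1$. Then $\Xi(T)\sim\frac23T^{-3/2}$, so $R_{0,t}\sim cT_t^{-3/2}$.

Each cumulative mass has order $x^{3/2}$, so regular variation would force the mass ratio of successive dyadic blocks in $i$ to tend to $1/8$. For $\nu^{\mathcal K}$, this ratio has limit points $1/4$ and $1/16$. For $\nu^{\mathcal F}$, alternate blocks are empty. By Karamata's Tauberian theorem, neither $f$ nor $k$ is regularly varying.

## 4 Realized PLRF spectra across the phase map

Take $\lambda_j=j^{-2\alpha}$ and $\theta_j=j^{-\beta}$, with $\alpha>0$ and $q_{\mathcal F}=(2\alpha+2\beta-1)/(2\alpha)>0$. Let $d=d_m\ge c_0m$ with $c_0>1$. When $\alpha\le1/2$, also assume $d=O(m)$. Fix $\bar\lambda>1$ and $C_0<\infty$, and put $x_m=m^{-2\alpha}$.

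We use the DE of [1, 11]. For $x>0$, let $\mathfrak u(x)\in(0,1)$ solve
$$
1=\mathfrak u+\frac1m\sum_{j\le d}\frac{\lambda_j\mathfrak u}{\lambda_j\mathfrak u+x}.\tag{3}
$$
There are probability measures $\mu_j$ on $[0,\infty)$ with $\int(\lambda+x)^{-1}d\mu_j=(\mathfrak u(x)\lambda_j+x)^{-1}$ [1, Appendix A.1]. Set $\nu^{\mathcal F}_{\rm DE}=\sum_jb_j^2\mu_j$ and $\nu^{\mathcal K}_{\rm DE}=\lambda^2\sum_j\mu_j$. Superscripts $W$ and DE indicate which measures are used in (1).

With sums over $j\le d$, define
$$
A(x)=\sum_{\lambda_j\le x}b_j^2,\qquad S(x)=\sum_{\lambda_j>x}\theta_j^2,\qquad U_i(x)=\sum_{\lambda_j\le x}\lambda_j^i.
$$
On $[x_m,1]$ put
$$
\Phi_{\mathcal F}=A+\frac{SU_1}{m},\qquad \Phi_{\mathcal K}=U_2+\frac{U_1^2}{m},
$$
and extend both functions by their endpoint values. Let $f_m(T)=\Phi_{\mathcal F}(\frac1{1+T})$ and $k_m(T)=\Phi_{\mathcal K}(\frac1{1+T})$.

**Theorem 2 (Realized forcing and memory).**

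*(a) For every $\epsilon>0$ there is $L$ such that, for large $m$, with probability at least $1-\epsilon$,*
$$
\left|\frac{\nu_W^\bullet([0,x])}{\Phi_\bullet(x)}-1\right|\le\epsilon\quad\text{for all }x\in\mathcal I_L:=[Lx_m,1/L],\quad\bullet\in\{\mathcal F,\mathcal K\}.
$$

*(b) Uniformly over all schedules satisfying (2) and all $s<t$ with $T_t\le C_0m^{2\alpha}$,*
$$
F_t^{\rm DE}\asymp f_m(T_t),\qquad K^{\rm DE}_{t,s}\asymp a_sk_m(T_t-T_s).
$$
*With the supremum over the same set,*
$$
\sup\left(\left|\frac{F_t^W}{F_t^{\rm DE}}-1\right|+\left|\frac{K^W_{t,s}}{K^{\rm DE}_{t,s}}-1\right|\right)\xrightarrow{\ \mathbb P\ }0.
$$

**Phasewise orders.** For $T\le C_0m^{2\alpha}$ and $j_T=\min\{m,(1+T)^{1/(2\alpha)}\}$,
$$
f_m(T)\asymp(1+T)^{-q_{\mathcal F}}+\frac1m\Big(\sum_{j\le j_T}j^{-2\beta}\Big)\Big(\sum_{j_T\le j\le d}j^{-2\alpha}\Big),\qquad k_m(T)\asymp\sum_{j_T\le j\le d}j^{-4\alpha}.
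$$
These formulas include the critical lines and do not need the restriction $\beta<1+2\alpha$ of [1]. For $\alpha<1/4$ and $\beta>1/2$, they give $f_m\asymp(1+T)^{-q_{\mathcal F}}+m^{-2\alpha}$, which is the high-source closure assumed there. For $\alpha=1/2<\beta$, the width term is of order $m^{-1}\log(2+\frac m{1+T})$.

## 5 How joint schedules determine the observed loss

### 5.1 Sharp response and the destroy boundary

Write $T=T_t$ and $\tau_t=\sum_{s<t}\eta_s\Psi_{t,s}$.

**Theorem 3 (Sharp schedule transformation).** *Take a fixed system with $k$ regularly varying of index $-q_{\mathcal K}<0$, and let $\sigma>0$.*

*(a) **Arbitrary schedules.** We have $\kappa_t\asymp\int_0^Tk(T-u)\,du/r(u)$. The gap tends to zero if and only if this integral does, and then*
$$
Z_t\sim\sigma^2\kappa_t+C_Zk(T),
$$
*where $C_Z=\sum_sa_sZ_s<\infty$ if $V(\infty)<\infty$, and $C_Z=0$ otherwise. If $\kappa_t\to\kappa\in(0,\infty]$, then $Z_t\to\sigma^2\kappa/(1-\kappa)$ for $\kappa<1$, and $Z_t\to\infty$ for $\kappa\ge1$.*

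*(b) **Regularly varying schedules.** If $r$ has index $\vartheta\in\mathbb R$, then*
$$
\kappa_t\sim\begin{cases}\operatorname{Beta}(1-\vartheta,1-q_{\mathcal K})\,Tk(T)/r(T),&\max\{\vartheta,q_{\mathcal K}\}<1,\\ \tau_t/r(T)+k(T)V(T),&\max\{\vartheta,q_{\mathcal K}\}\ge1.\end{cases}\tag{4}
$$
*Always $\tau_t\asymp\int_0^Tk$, with asymptotic equality if $\sum_j\lambda_j=\infty$. If $\sum_j\lambda_j<\infty$, $r\to\infty$ and $\eta_t\to\eta_\infty\ge0$, then $\tau_t\to\sum_j\lambda_j/(2-\eta_\infty\lambda_j)$.*

*For (c) and (d), suppose $f\sim c_{\mathcal F}T^{-q_{\mathcal F}}$ with $q_{\mathcal F}>0$, $k\sim c_{\mathcal K}T^{-q_{\mathcal K}}$ and $r\sim c_rT^\vartheta$, with positive constants. Put $g=c_{\mathcal K}/c_r$.*

*(c) **The clean exponent.** If $\vartheta>\max\{0,1-q_{\mathcal K}\}$, then*
$$
R_{0,t}\sim c_{\mathcal F}T^{-q_{\mathcal F}}+M_\infty c_{\mathcal K}T^{-q_{\mathcal K}},
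$$
*with the second term omitted when $q_{\mathcal F}<q_{\mathcal K}$. The clean exponent is therefore $\min\{q_{\mathcal F},q_{\mathcal K}\}$.*

*(d) **The destroy boundary.** Let $q_{\mathcal K}<1$ and $\vartheta=1-q_{\mathcal K}$. Let $q_*<q_{\mathcal K}$ be the unique solution of*
$$
g\operatorname{Beta}(q_{\mathcal K}-q_*,\,1-q_{\mathcal K})=1.
$$
*Then $\kappa_t\to g\pi/\sin(\pi q_{\mathcal K})$, and*
$$
R_{0,t}=T^{-\min\{q_{\mathcal F},q_*\}+o(1)},\qquad Z_t=T^{-\min\{0,q_*\}+o(1)}.
$$

For pure powers, (a) and (b) give the following equivalents, with $C_\infty=\sum_sa_s(\sigma^2+Z_s)$. Adding (c) gives the total loss.

| Branch | $Z_t\sim$ | Result in [1] |
|---|---|---|
| $q_{\mathcal K}<1,\ 1-q_{\mathcal K}<\vartheta<1$ | $\sigma^2g\operatorname{Beta}(1-\vartheta,1-q_{\mathcal K})T^{1-q_{\mathcal K}-\vartheta}$ | same, under more hypotheses |
| $q_{\mathcal K}<1=\vartheta$ | $\sigma^2gT^{-q_{\mathcal K}}\log T$ | same, under more hypotheses |
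| $q_{\mathcal K}=1,\ 0<\vartheta<1$ | $\sigma^2gT^{-\vartheta}\log T$ | excluded |
| $q_{\mathcal K}=\vartheta=1$ | $2\sigma^2gT^{-1}\log T$ | excluded |
| $q_{\mathcal K}>1,\ 0<\vartheta<q_{\mathcal K}$ | $\sigma^2\tau_tT^{-\vartheta}/c_r$ | order only |
| $\vartheta=q_{\mathcal K}>1$ | $(\sigma^2\tau_t/c_r+C_\infty c_{\mathcal K})T^{-q_{\mathcal K}}$ | order only |
| $\vartheta>\max\{1,q_{\mathcal K}\}$ | $C_\infty c_{\mathcal K}T^{-q_{\mathcal K}}$ | constant only for $q_{\mathcal K}<1$ |

**The marginal line.** The fits in [1] have $q_{\mathcal K}\approx1$ and $q_{\mathcal F}<1$. At $q_{\mathcal K}=1>q_{\mathcal F}$, the clean law is preserved exactly when $\vartheta>q_{\mathcal F}$. Equality costs a factor of order $\log T$. The stability threshold is logarithmic: for $r\sim c_r\log T$, the gap is bounded if and only if $c_r>c_{\mathcal K}$.

**When the factorization matters.** For $q_{\mathcal K}>1$ and $0<\vartheta<q_{\mathcal K}$, a decaying learning rate gives $\tau_t\to\frac12\sum_j\lambda_j$. A growing batch at fixed $\eta$ gives a strictly larger limit on the same ratio path. In the first four rows, the two constants agree.

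**A continuously varying exponent.** In (d), $q_*$ decreases from $q_{\mathcal K}$ to $0$ as $g$ increases to $\sin(\pi q_{\mathcal K})/\pi$. Keeping one round of feedback would predict the clean exponent $\min\{q_{\mathcal F},q_{\mathcal K}\}$. When $0<q_*<q_{\mathcal F}$, that prediction is wrong by a power of $T$, although the dynamics are stable.

### 5.2 PLRF full-risk asymptotics for realized features

Return to Section 4, and fix $\bar\kappa\in(0,1)$ and $C_1<\infty$. Call a triple (schedule, $t$, $\sigma$) *admissible* if:

- (2) holds and $T_t\le C_0m^{2\alpha}$;
- $\max_{s\le t}\kappa_s^{\rm DE}\le\bar\kappa$;
- either $\sigma^2\ge1/C_1$ or $\sum_{s<t}a_sk_m(T_s)\le C_1$.

For large $C_1$, the peak condition $\sup_s\eta_s/B_s\le\bar\kappa\delta/\operatorname{tr}\Lambda$ used in [1] implies the last two requirements for every $\sigma\ge0$. Indeed, $\kappa_t^{\rm DE}\le\delta^{-1}\operatorname{tr}\Lambda\,\sup_s\eta_s/B_s$ by [1, Appendix C.2], and termwise integration gives $\int_0^{C_0m^{2\alpha}}k_m\lesssim\operatorname{tr}\Lambda$.

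**Theorem 4 (Realized risk).**

*(a) Over all admissible triples, $\sup|R^W_{\sigma,t}/R^{\rm DE}_{\sigma,t}-1|\to0$ in probability. Uniformly over the same triples,*
$$
R^{\rm DE}_{\sigma,t}\asymp f_m(T)+k_m(T)\sum_{s<t}a_sf_m(T_s)+\sigma^2\sum_{s<t}a_sk_m(T-T_s).\tag{5}
$$

*(b) Let $\alpha>1/4$ and $\sigma>0$. Let $R^\infty$ be the risk of the fixed system $(\lambda_j,b_j)_{j\ge1}$, under a fixed schedule with $\sup_t\kappa_t^\infty<1$. If $T=T_{t_m}\to\infty$ and $T=o(m^{2\alpha})$, then*
$$
R^W_{\sigma,t_m}=(1+o_{\mathbb P}(1))\big[R^\infty_{\sigma,t_m}+D_m(T)\big],\qquad D_m(T)=\frac{S(1/T)}m\sum_{j\le d}\lambda_je^{-2T\lambda_j}.
$$

Part (b) carries the constants of Theorem 3 to finite width. By (a), along any deterministic sequence of widths, the realized and DE optima over an admissible family have ratio tending to one. Choosing the schedule after seeing $W$ therefore cannot improve the leading constant.

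## 6 Conclusion and discussion

One combined spectral mass decides whether the clean loss is a power law. The ratio path determines the added noise, with a learning-rate correction under integrable memory. These laws also describe SGD on realized random features, once the feature distortion is included.

Theorems 1 and 3 concern a fixed spectrum, and Theorem 3(d) determines exponents only. The finite-width results use Gaussian features, stop at $T=O(m^{2\alpha})$, and give no convergence rate. They hold along each width sequence, not simultaneously over all widths. We report no experiments.

## Organization of the appendices

Appendix A collects cited tools and filter estimates. Appendices B–E prove Theorems 1–4 in order. Appendices B and D fix the system and send time to infinity. Appendices C and E send the width to infinity, and the constants in Theorems 2 and 4(a) do not depend on the schedule or on $\sigma$.

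## A Cited tools and training filters

**Regular variation** [18, §1.5]. Let $h$ be locally bounded and regularly varying with index $\rho$.

- The ratio $h(cT)/h(T)$ tends to $c^\rho$ locally uniformly in $c>0$.
- If $\rho>-1$, then $\int_0^Th\sim Th(T)/(1+\rho)$. If $\rho\le-1$, then $Th(T)=o(\int_0^Th)$.
- If $\rho=-q<0$, then $h$ is equivalent to a positive, bounded, nonincreasing function, which satisfies $h(T/y)\lesssim y^{q+1}h(T)$ for $y\ge1$.

**Continuity theorem** [19, XIII.1, Theorem 2a]. Suppose a sequence of measures on $[0,\infty)$ has Laplace transforms bounded at each positive argument. The transforms converge to that of $\mu$ if and only if the distribution functions converge to that of $\mu$ at its continuity points.

**Covariance concentration** [20]. If $0\preceq\Sigma\preceq I$, $v\ge1$ and $\operatorname{tr}\Sigma+v\le m$, then with probability at least $1-e^{-v}$,
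$$
\|\Sigma^{1/2}(WW^\top-I)\Sigma^{1/2}\|\le C\sqrt{(\operatorname{tr}\Sigma+v)/m}.\tag{A.1}
$$

**Lemma A.** *Let $Q=Q_{s,t}$ have age $H=T_t-T_s$. On $[0,\bar\lambda]$,*
$$
0<Q(\lambda)\le e^{-\delta H\lambda},\qquad|Q'(\lambda)|\le CHe^{-\delta H\lambda}.
$$
*For a fixed $\lambda_0>0$, we have $|\log Q(\lambda)+2H\lambda|\le CH\lambda^2$ on $[0,\lambda_0]$. If $\nu$ is finite, $\ell(v)=\int e^{-2v\lambda}d\nu$ and $\epsilon\in(0,1)$, then for some $c_\epsilon>0$,*
$$
\ell((1+\epsilon)H)-\ell(0)e^{-c_\epsilon H}\le\int Q\,d\nu\le\ell((1-\epsilon)H)+\ell(0)e^{-c_\epsilon H}.\tag{A.2}
$$
*If $\ell$ is regularly varying, then $\int Q\,d\nu\asymp\ell(H)$ at all ages, and the ratio tends to one uniformly as $H\to\infty$.*

*Proof.* We have $q_i=(1-\eta_i\lambda)^2+\eta_i^2\lambda^2/B_i>0$. Condition (2) gives $q_i\le1-\delta\eta_i\lambda$, $|q_i'|\le2\eta_i$ and $\eta_i\le2/\bar\lambda$. Multiplication and the product rule give the first two bounds. Taylor's formula for $\log q_i$ gives the third.

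For (A.2), split the integral at $\min\{\lambda_0,\epsilon/C\}$. For regularly varying $\ell$, (A.2) gives the limit. Such an $\ell$ also forces $\nu([0,\lambda_0])>0$, which gives the lower bound at bounded ages. ∎

In particular, $\Psi_{t,s}\le k(\delta(T_t-T_{s+1})/2)$. Steps are bounded and $k(v+w)\ge e^{-2\bar\lambda w}k(v)$, so cell sums of $k$ are comparable to the corresponding integrals.

## B Proof of the spectral criterion

Write $R_t=R_{0,t}$.

*Step 1: row and column sums.* In both classes, $\int_0^\infty k(cu)\,du/r(u)<\infty$ for every $c>0$. Under (S1), this follows from $\int_0^\infty k=\frac12\sum_j\lambda_j<\infty$. Under (S2), use $r(cu)\le Cr(u)$ for $c\le1$. Since $k(cT)\le k(cu)$ for $u\le T$, dominated convergence gives $k(cT)V(T)\to0$. Hence
$$
k(cT)V(c'T)\to0\qquad(c,c'>0).\tag{B.1}
$$

Under (S1), geometric summation gives $\kappa_t\uparrow\kappa$. Under (S2),
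$$
\kappa_t\lesssim k(\delta T_t/4)V(T_t)+\int_0^{T_t/2}\frac{k(\delta v/2)}{r(T_t-v)}dv,\qquad\sum_{s>i}a_s\Psi_{s,i}\lesssim\int_0^\infty\frac{k(\delta v/2)}{r(T_{i+1}+v)}dv.
$$
Both integrands tend to zero and are dominated by $Ck(\delta v/2)/r(v)$. Thus both row and column sums tend to zero.

*Step 2: proof of (a).* Summing (1) with weights $a_s$ gives
$$
M(T_t)=\sum_{s<t}a_sF_s+\sum_{i<t}a_iR_i\sum_{i<s<t}a_s\Psi_{s,i}.
$$
Under (S2), the last term is at most $C_\epsilon+\epsilon M(T_t)$ for every $\epsilon>0$, which proves (a).

Under (S1), the inner sum is $\kappa_{t-1-i}$. For fixed $n$, the last term therefore lies between $\kappa_nM(T_{t-n})$ and $\kappa M(T_t)$. Since $R_t\le F_0/(1-\kappa)$, the positive increasing sequence $M(T_t)$ has bounded increments, so $M(T_{t-n})/M(T_t)\to1$. Letting $n\to\infty$ proves (a).

In both classes, it follows that $M(T)\asymp\sum_{T_s<T}a_sF_s\lesssim1+T$.

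*Step 3: condition 3 implies $G=O(h)$.* Take $h$ positive, bounded and nonincreasing. We use the identity
$$
\int e^{-2T\lambda}d\nu=\int_0^\infty2e^{-2y}\nu([0,y/T])\,dy.
$$
Condition 3 gives $f\lesssim h$, and so $F_s\lesssim h(T_s)$. For $y\ge1$ and large $T$, Step 2 yields
$$
M(T)\lesssim M(T/y)+V(2T)h(T/y).
$$
Also $\nu^{\mathcal K}((0,y/T])\le e^yk(T/2)$. Condition 3 and (B.1) therefore give
$$
M(T)\nu^{\mathcal K}((0,y/T])\lesssim e^yh(T/y)\lesssim e^yy^{q+1}h(T).
$$
Integrate against $2e^{-2y}$, using monotonicity for $y<1$.

*Step 4: $G=O(h)$ implies $R_t=O(h(T_t))$.* Fix $\epsilon\in(0,1/4)$, and put $T=T_t$ and $T_\pm=(1\pm3\epsilon)T$. Write $R_t=E_t+E_t'+E_t''$. Here $E_t$ contains $F_t$ and the terms with $T_s<\epsilon T$, while $E_t''$ contains those with $T_s\ge(1-\epsilon)T$. By (A.2),
$$
f(T_+)+M(\epsilon T)k(T_+)-o(h(T))\le E_t\le G(T_-)+o(h(T)).\tag{B.2}
$$
By (B.1), the kernel weights in $E_t'$ sum to $o(1)$. Those in $E_t''$ therefore sum to $\kappa+o(1)$.

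Choose $\epsilon$ with $\kappa(1-\epsilon)^{-q}<1$. For some $\rho<1$ and all large $t$,
$$
\frac{R_t}{h(T_t)}\le C+\rho\max_{s<t}\frac{R_s}{h(T_s)}.
$$
Induction gives the bound.

Each of the three conditions thus implies $R_t=O(h(T_t))$. With (B.1), this gives
$$
|M(cT)-M(T)|\,k(c'T)=o(h(T))\qquad(c,c'>0).\tag{B.3}
$$
The same holds with $\nu^{\mathcal K}((0,c'/T])$ in place of $k(c'T)$.

*Step 5: conditions 1 and 2 are equivalent.* We now have $E_t'=o(h(T))$, and the left side of (B.2) equals $G(T_+)+o(h(T))$.

Under condition 2, the upper and lower limits of $R_t/h(T_t)$ satisfy
$$
\overline\ell\le(1-3\epsilon)^{-q}+\kappa(1-\epsilon)^{-q}\,\overline\ell,\qquad\underline\ell\ge(1+3\epsilon)^{-q}+\kappa\,\underline\ell.
$$
Letting $\epsilon\downarrow0$ gives condition 1.

Under condition 1, $E_t=(1+O(\epsilon))h(T)$ eventually. Hence $G(T_+)\le(1+C\epsilon)h(T)$ and $G(T_-)\ge(1-C\epsilon)h(T)$. Monotonicity of $f,k,M$, together with (B.3) and $T_{t+1}/T_t\to1$, extends these bounds off the grid. Letting $\epsilon\downarrow0$ gives condition 2.

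*Step 6: conditions 2 and 3 are equivalent.* Define
$$
\mu_T([0,y])=\frac{[\nu^{\mathcal F}+M(T)\nu^{\mathcal K}]((0,y/T])}{h(T)}.
$$
By (B.3), this equals $\Xi(T/y)/h(T)+o(1)$. Its Laplace transform at $2c$ equals $G(cT)/h(T)+o(1)$, which is bounded under either condition. By the continuity theorem, the transforms tend to $c^{-q}$ exactly when the distribution functions tend to $(2y)^q/\Gamma(q+1)$. ∎

## C Proof of the realized spectral laws

Let $n=\#\{j:\lambda_j>x\}$ and $\mathcal N=\sum_{j\le d}\lambda_j/(\lambda_j+x)$. Comparing power sums with integrals, and using $d\ge c_0m$, gives the following facts for large $m$.

- **(P1)** On $[x_m,1]$, we have $A\asymp x^{q_{\mathcal F}}$, $U_i\gtrsim nx^i$, $U_1^2/m\lesssim U_2$ and $\mathcal N\asymp U_1/x\lesssim m$. On $\mathcal I_L$, the ratio $\mathcal N/m$ tends to zero uniformly as $L\to\infty$.
- **(P2)** For $x\ge x_m$ and $y\ge1$, each $\Phi\in\{A,U_1,U_2,\Phi_{\mathcal F},\Phi_{\mathcal K}\}$ satisfies $\Phi(x)\lesssim\Phi(yx)\lesssim y^C\Phi(x)$. For $\Phi_{\mathcal F}$, the first inequality uses $S(x)-S(yx)\le A(yx)/x$.
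- **(P3)** For small $\epsilon$, large $L$ and $x\in\mathcal I_L$, replacing $x$ by $(1\pm\epsilon)x$ changes $A,S,U_1,U_2$ by factors $1+O(\epsilon)$.

### C.1 The scaling window

*Proof of Theorem 2(a).* Fix a small $\epsilon$ and $x\in\mathcal I_L$. In this subsection, $o(1)$ refers to $L\to\infty$, uniformly in $x$ and $m$.

*Step 1: relative perturbation.* Apply (A.1) with $\Sigma=\Lambda(\Lambda+x)^{-1}$ and $v=\mathcal N$. Outside probability $e^{-n/2}$, its left side is at most $\xi=C\sqrt{\mathcal N/m}=o(1)$. Then
$$
(1-\xi)(\Lambda+x)\preceq\hat H+x\preceq(1+\xi)(\Lambda+x).
$$
Hence $|\hat\lambda_j-\lambda_j|\le\xi(\lambda_j+x)$ and $\|x(\hat H+x)^{-1}-x(\Lambda+x)^{-1}\|\le2\xi$. Polynomial approximation in these resolvents gives, for each fixed $\varphi\in C_c[0,\infty)$,
$$
\|\varphi(\hat H/x)-\varphi(\Lambda/x)\|=o(1).\tag{C.1}
$$

*Step 2: memory.* For a diagonal matrix $\mathsf D\succeq0$,
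$$
\mathbb E\|W^\top\mathsf DW\|_F^2=(1+1/m)\operatorname{tr}\mathsf D^2+(\operatorname{tr}\mathsf D)^2/m\ge\|\mathsf D\|^2.
$$
The fourth root of $\|W^\top\mathsf DW\|_F^2$ is the Schatten 4-norm of $\mathsf D^{1/2}W$. It is $\sqrt{\|\mathsf D\|/m}$-Lipschitz in the standardized entries. By Gaussian concentration, $\|W^\top\mathsf DW\|_F^2$ is within a factor $1\pm\epsilon$ of its mean outside probability $C_\epsilon/m$.

Let $Y=\sum_{j>n}\hat\lambda_j^2$. Take $\mathsf D=\Lambda\mathbf 1_{\Lambda\le x}$, which differs from $\Lambda$ by rank $n$. Weyl's inequality gives
$$
Y\le\|W^\top\mathsf DW\|_F^2\le(1+C\epsilon)\Phi_{\mathcal K}(x).
$$
Next take $\mathsf D=\min\{\Lambda,x\}\preceq\Lambda$. Since $\mathsf D\preceq2x\Sigma$, Step 1 gives $\|W^\top\mathsf DW\|\le(1+2\xi)x$. Eigenvalue monotonicity and $nx^2\lesssim U_2$ give
$$
Y\ge(1-\epsilon)(nx^2+\Phi_{\mathcal K}(x))-n(1+2\xi)^2x^2\ge(1-C\epsilon)\Phi_{\mathcal K}(x).
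$$
The eigenvalue bound in Step 1 places $Y$ between $\nu_W^{\mathcal K}([0,(1-\epsilon)x])$ and $\nu_W^{\mathcal K}([0,(1+\epsilon)x])$.

*Step 3: an expansion for the forcing.* Choose a continuous $\varphi$ with $\mathbf 1_{[0,1]}\le\varphi\le\mathbf 1_{[0,1+\epsilon]}$, and let $P=\varphi(\hat H/x)$. Put $J=\{j:\lambda_j>4x\}$ and $\mathsf A=\hat H_{JJ}$. Step 1 gives $\|W_JW_J^\top-I\|\le2\xi$, so $\mathsf A\succeq3x$.

For $w\in\mathbb R^J$,
$$
(w,0)=\hat H(\mathsf A^{-1}w,0)-(0,\hat H_{J^cJ}\mathsf A^{-1}w).
$$
We iterate this identity, as in the series solution of the Sylvester equation underlying the Davis–Kahan theorem. Since $\|\hat H^iP\|\le(2x)^i$, the remainder vanishes and
$$
Pb=P(0,b_{J^c}-g_0)-\sum_{i\ge1}\hat H^iP(0,g_i),\qquad g_i=\hat H_{J^cJ}\mathsf A^{-i-1}b_J.\tag{C.2}
$$
Given $W_J$, the vector $g_i$ is centered Gaussian with covariance $\varsigma_i^2\Lambda_{J^c}/m$, where $\varsigma_i^2=b_J^\top\mathsf A^{-2i-1}b_J$. The relative variance of $\|g_i\|^2$ is at most $8x/U_1(4x)\lesssim1/n$. Chebyshev's inequality and a union bound show that, outside probability $C/n$,
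$$
\|g_i\|^2\le(2+i)\varsigma_i^2U_1(4x)/m\quad\text{for all }i\ge0.\tag{C.3}
$$

*Step 4: the terms $i\ge1$.* We have $\varsigma_i^2\le(3x)^{1-2i}\|\mathsf A^{-1}b_J\|^2$ and $\mathsf A^{-1}b_J=\Lambda_J^{-1/2}(W_JW_J^\top)^{-1}\theta_J$. Splitting at $\lambda_j=x/\epsilon^2$ gives
$$
x\|\mathsf A^{-1}b_J\|^2\lesssim\sum_{j\in J}\frac{x\theta_j^2}{\lambda_j}+\xi^2S(x)\le(\epsilon^2+\xi^2)S(x)+\frac{A(x/\epsilon^2)}x.
$$
The series in (C.2) is dominated by a multiple of $\sum_i(2/3)^i\sqrt{2+i}$. For large $L$, its squared norm is therefore at most a constant times
$$
(\epsilon^2+\xi^2)\frac{S(x)U_1(x)}m+A(x/\epsilon^2)\frac{\mathcal N}m\lesssim\epsilon^2\Phi_{\mathcal F}(x).
$$

*Step 5: the leading term.* Put $z=(0,b_{J^c}-g_0)$. We have
$$
\varsigma_0^2=\theta_J^\top(W_JW_J^\top)^{-1}\theta_J=(1+o(1))S(4x),
$$
so (C.3) gives $\|z\|^2\lesssim\Phi_{\mathcal F}(x)$. By (C.1) and Step 4,
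$$
\|Pb\|=\|\varphi(\Lambda/x)z\|+O(\epsilon)\Phi_{\mathcal F}(x)^{1/2}.
$$
Given $W_J$, (P3) shows that $\|\varphi(\Lambda/x)z\|^2$ has mean $(1+O(\epsilon))[A(x)+\varsigma_0^2U_1(x)/m]$. This equals $(1+O(\epsilon))\Phi_{\mathcal F}(x)$, because
$$
[S(x)-S(4x)]U_1(x)/m\lesssim A(4x)\mathcal N/m=o(A(x)).
$$
For a Gaussian vector, the variance of the squared norm is at most four times its mean times the norm of the covariance. Here that norm is at most $2x\varsigma_0^2/m\lesssim\Phi_{\mathcal F}(x)/n$. Thus $\|Pb\|^2=(1+O(\epsilon))\Phi_{\mathcal F}(x)$ outside probability $C_\epsilon/n$. By the choice of $\varphi$, $\|Pb\|^2$ lies between $\nu_W^{\mathcal F}([0,x])$ and $\nu_W^{\mathcal F}([0,(1+\epsilon)x])$.

*Step 6: uniformity.* Apply Steps 1–5 on a geometric grid of ratio $1+\epsilon$ in $\mathcal I_{L/2}$. Since $n\asymp x^{-1/(2\alpha)}$, the failure probabilities sum to at most $C_\epsilon L^{-1/(2\alpha)}$. Monotonicity and (P3) extend the bounds to all of $\mathcal I_L$. Rescaling $\epsilon$ completes the proof. ∎

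### C.2 A resolvent estimate

The next lemma is of the type proved in [14, 15]. We give the classical leave-out argument in the form needed here.

**Lemma C.** *Let $d$, a diagonal $\Lambda\succ0$, $b\ne0$ and $x>0$ vary arbitrarily as $m\to\infty$, with $\mathfrak u=\mathfrak u(x)$ bounded away from zero. Then, in probability,*
$$
\frac1m\operatorname{tr}\hat H(\hat H+x)^{-1}-(1-\mathfrak u)\to0,\qquad\frac{b^\top(\hat H+x)^{-1}b}{b^\top(\mathfrak u\Lambda+x)^{-1}b}\to1.
$$

*Proof.* Rescale to $x=1$. Put $\mathsf G=(\hat H+I)^{-1}$, $\Omega=(I+W^\top\Lambda W)^{-1}$ and $\hat{\mathfrak u}=\operatorname{tr}\Omega/m$. Then $1-\hat{\mathfrak u}=\operatorname{tr}(I-\mathsf G)/m$.

For $|J|\le2$, let $\Omega^{(J)}$ omit the rows in $J$. The Schur complement formula gives
$$
\mathsf G_{JJ}=(I+\Lambda_J^{1/2}Y_J\Lambda_J^{1/2})^{-1},\qquad Y_J=W_J\Omega^{(J)}W_J^\top.
$$
The matrix $\Omega^{(J)}$ is independent of $W_J$, has norm at most one, and satisfies $0\le\operatorname{tr}(\Omega^{(J)}-\Omega)\le2$. Hence $\mathbb E\|Y_J-\hat{\mathfrak u}I\|^2\le C/m$.

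Subtracting (3) gives
$$
\hat{\mathfrak u}-\mathfrak u=\frac1m\sum_j\gamma_j(\mathfrak u-Y_j),\qquad\gamma_j=\frac{\lambda_j}{(1+\lambda_j\mathfrak u)(1+\lambda_jY_j)}.
$$
Since $\gamma_j\ge0$, rearranging yields
$$
|\hat{\mathfrak u}-\mathfrak u|\le\frac1m\sum_j\frac{\lambda_j}{1+\lambda_j\mathfrak u}|Y_j-\hat{\mathfrak u}|.
$$
By (3), the expectation is at most $C/(\mathfrak u\sqrt m)$. This proves the first claim.

Let $\tilde{\mathsf G}=(\mathfrak u\Lambda+I)^{1/2}\mathsf G(\mathfrak u\Lambda+I)^{1/2}$. Then $\|(\tilde{\mathsf G}_{JJ})^{-1}-I\|\le\|Y_J-\mathfrak uI\|/\mathfrak u$, so $\tilde{\mathsf G}_{JJ}\to I$ in probability, at a rate independent of $J$.

On $\mathcal E=\{\hat{\mathfrak u}\ge\mathfrak u/2\}$, the matrix $\Omega^{(j)}$ has at least $\mathfrak um/4$ eigenvalues of size at least $\mathfrak u/4$. Inverse chi-square moments give $\mathbb E[Y_j^{-4};\mathcal E]\le C$. Also $\tilde{\mathsf G}_{jj}\le1+\mathfrak u/Y_j$ and $\tilde{\mathsf G}_{ij}^2\le\tilde{\mathsf G}_{ii}\tilde{\mathsf G}_{jj}$. Uniform integrability gives
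$$
\sup_{i,j}\mathbb E[(\tilde{\mathsf G}_{ij}-\mathbf 1_{i=j})^2;\mathcal E]\to0.
$$
Changing row signs of $W$ preserves its law and $\mathcal E$. The variables $\tilde{\mathsf G}_{ij}\mathbf 1_{\mathcal E}$, $i<j$, are therefore orthogonal in $L^2$. For any deterministic unit vectors $w$, both the diagonal and off-diagonal parts of $w^\top(\tilde{\mathsf G}-I)w$ tend to zero in $L^2$ on $\mathcal E$. Take $w$ proportional to $(\mathfrak u\Lambda+I)^{-1/2}b$. ∎

### C.3 Uniform comparison of filters

*Proof of Theorem 2(b).*

*Step 1: the top of the spectrum.* Since $\operatorname{tr}\Lambda=o(m)$, (A.1) gives $\|\hat H-\Lambda\|=o(1)$ with probability tending to one. In particular, the spectrum lies in $[0,\bar\lambda]$. The concentration bound in C.1 gives $\operatorname{tr}\hat H^2\sim\Phi_{\mathcal K}(1)$.

Fix $x>0$ not of the form $j^{-2\alpha}$. The eigenvalues above $x$ and their spectral projection are within $o(1)$ of the population ones. Therefore
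$$
\nu_W^\bullet([0,x])=\Phi_\bullet(1)-\nu_\infty^\bullet((x,\infty))+o(\Phi_\bullet(1)),\tag{C.4}
$$
where $\nu_\infty^\bullet$ are the population measures. On one event of probability tending to one, these errors have deterministic bounds.

*Step 2: the DE obeys the same estimates.* Replicate the model $N$ times, with covariance $\Lambda\otimes I_N$, target $\theta\otimes\mathbf 1_N/\sqrt N$ and width $Nm$. This multiplies $n,m,\mathcal N,U_1,U_2$ by $N$ and leaves $A,S$ and (3) unchanged. Divide the replicated memory measure by $N$.

The proofs of (a) and (C.4) apply with the same profiles, window and constants. For small $\epsilon$, large $m$ and every $N$, their conclusions and the support bound hold together with probability at least $1/2$.

Fix $m$ and let $N\to\infty$. By Lemma C, the Stieltjes transforms of the forcing measure and the normalized counting measure converge to those of $\nu^{\mathcal F}_{\rm DE}$ and $\sum_j\mu_j$. Along a subsequence, the measures converge weakly almost surely. With positive probability, the good events also occur infinitely often. Their bounds pass to the limit, first at continuity points and then by right-continuity, after enlarging $L$.

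Thus the DE is supported in $[0,\bar\lambda]$ and satisfies (a) and (C.4) deterministically.

*Step 3: the finite-width edge.* Let $\Delta(x)=|\nu_W^\bullet([0,x])-\nu^\bullet_{\rm DE}([0,x])|$ and $\Phi=\Phi_\bullet$. We claim that, for fixed $L$,
$$
\int_0^{Lx_m}\Delta(x)\,dx=o_{\mathbb P}(x_m\Phi(x_m)).\tag{C.5}
$$
For $x=cx_m$ with $c>0$ fixed, (3) gives $1\le\mathfrak u+\frac12+\frac{\mathfrak u}{mx}\sum_{m/2<j\le d}\lambda_j$. The last sum is $O(mx_m)$, so $\mathfrak u$ is bounded below and Lemma C applies.

In the variable $y=\lambda/x_m$, consider the measures
$$
\pi^{\mathcal F}=\frac{\nu^{\mathcal F}}{(1+y)\Phi_{\mathcal F}(x_m)},\qquad\pi^{\mathcal K}=\frac{\nu^{\mathcal K}}{y(1+y)mx_m^2}.
$$
Their DE versions have bounded mass. The first mass is $\lesssim[A(x_m)+x_mS(x_m)]/\Phi_{\mathcal F}(x_m)\lesssim1$, and the second is $1-\mathfrak u(x_m)$.

Lemma C gives $\int\frac{1+y}{c+y}\,d(\pi_W-\pi_{\rm DE})\to0$ in probability for each $c>0$. These functions span a dense subspace of $C[0,\infty]$, by uniqueness of the Stieltjes transform. Since $mx_m^2\lesssim\Phi_{\mathcal K}(x_m)$, it follows that
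$$
\int\psi(y)\,d(\nu_W^\bullet-\nu_{\rm DE}^\bullet)=o_{\mathbb P}(\Phi(x_m))\qquad(\psi\in C_c[0,\infty)).
$$
The left side of (C.5), divided by $x_m$, is the supremum of these integrals over 1-Lipschitz $\psi$ vanishing on $[L,\infty)$. This family is compact in the uniform norm, so a finite net proves (C.5).

*Step 4: all filters at once.* Let $Q$ have age $H\le C_0/x_m$, and put $\Phi_H=\Phi(\frac1{1+H})$. Integration by parts and Lemma A give
$$
\Big|\int Q\,d(\nu_W^\bullet-\nu_{\rm DE}^\bullet)\Big|\le e^{-\delta H\bar\lambda}\Delta(\bar\lambda)+C\int_0^{\bar\lambda}He^{-\delta Hx}\Delta(x)\,dx.\tag{C.6}
$$
By (P2), we have $\Phi(x)\lesssim(2+Hx)^C\Phi_H$ and $\Phi(x_m)\lesssim\Phi_H$. On the event in (a), $\Delta\le2\epsilon\Phi$ on $\mathcal I_L$. The right side of (C.6), divided by $\Phi_H$, is therefore at most
$$
C\epsilon+\frac{CH}{\Phi(x_m)}\int_0^{Lx_m}\Delta+\frac{C_L}{\Phi(1)}\Big[\Delta(\bar\lambda)+\int_{1/L}^{\bar\lambda}\Delta\Big].\tag{C.7}
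$$
The second term is $o_{\mathbb P}(1)$ by (C.5). The third is $o_{\mathbb P}(1)$ by (C.4) and bounded convergence. These bounds are uniform in $Q$, and $\epsilon$ is arbitrary.

*Step 5: orders.* It remains to prove $\int Q\,d\nu^\bullet_{\rm DE}\asymp\Phi_H$. Fix $L_0\ge1/\lambda_0$ for which the DE satisfies (a) with $\epsilon=1/4$. Monotonicity, (P2) and the total mass give $\nu^\bullet_{\rm DE}([0,x])\lesssim\Phi(x)$ for all $x$. Integration by parts then gives the upper bound.

For the lower bound, take $x=\max\{L_0x_m,\frac1{L_0(1+H)}\}\in\mathcal I_{L_0}$. Then $Hx$ is bounded, so Lemma A gives $Q\gtrsim1$ on $[0,x]$. The mass of this interval is $\gtrsim\Phi(x)\gtrsim\Phi_H$. Finally, bounded steps give $k_m(T_t-T_{s+1})\asymp k_m(T_t-T_s)$. ∎

## D Proof of the sharp schedule transformation

*Part (a).* Lemma A gives $\Psi_{t,s}\asymp k(T-u)$ for $u\in[T_s,T_{s+1}]$. This proves the comparison for $\kappa_t$, and also $\kappa_t\gtrsim k(T)V(T)$. For fixed $s$, it gives $K_{t,s}\sim a_sk(T)\to0$.

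The gap satisfies $Z_t=\sum_{s<t}K_{t,s}(\sigma^2+Z_s)\ge\sigma^2\kappa_t$. Suppose $\kappa_t\to\kappa$. Each fixed prefix has vanishing weight, so
$$
\liminf Z\ge\kappa(\sigma^2+\liminf Z).
$$
If $\kappa<1$, induction bounds $Z$, and likewise $\limsup Z\le\kappa(\sigma^2+\limsup Z)$. These inequalities give all the stated limits, including the case $\kappa=0$.

When $\kappa_t\to0$, fix $s_0$ and write
$$
Z_t=\sigma^2\kappa_t+(1+o(1))k(T)\sum_{s<s_0}a_sZ_s+O\Big(\kappa_t\sup_{s\ge s_0}Z_s\Big).
$$
If $V(\infty)=\infty$, then $k(T)=o(\kappa_t)$. Otherwise $\sum_sa_sZ_s$ converges. Letting $s_0\to\infty$ gives the equivalent in both cases.

*Part (b).* Split $\kappa_t$ at $T_s=\epsilon T$ and $T_s=(1-\epsilon)T$. By Lemma A and locally uniform regular variation, the three parts are eventually
$$
(1+O(\epsilon))\,k(T)V(\epsilon T),\qquad(1+o(1))\frac{Tk(T)}{r(T)}\int_\epsilon^{1-\epsilon}y^{-\vartheta}(1-y)^{-q_{\mathcal K}}dy,
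$$
$$
\frac{1+O(\epsilon)}{r(T)}\sum_{s<t:\,T_s\ge(1-\epsilon)T}\eta_s\Psi_{t,s}.
$$
Suppose both indices are below one. Relative to $Tk(T)/r(T)$, the outer parts are $O(\epsilon^{1-\vartheta})$ and $O(\epsilon^{1-q_{\mathcal K}})$. Letting $\epsilon\downarrow0$ gives the beta integral.

Otherwise, either $Tk(T)=o(\int_0^Tk)$ or $T/r(T)=o(V(T))$. Since $\tau_t\asymp\int_0^Tk$,
$$
Tk(T)/r(T)=o\big(\tau_t/r(T)+k(T)V(T)\big).
$$
Dropping the middle part, replacing $V(\epsilon T)$ by $V(T)$, and completing the last sum to $\tau_t$ each cost $O_\epsilon(Tk(T)/r(T))$. This proves (4).

If $\int_0^\infty k=\frac12\sum_j\lambda_j=\infty$, bounded ages are negligible, and Lemma A gives $\tau_t\sim\int_0^Tk$. In the trace-class case, use
$$
\eta_s\lambda^2Q_{s+1,t}=\frac{\lambda}{2-(\eta_s+\eta_s/B_s)\lambda}\,(Q_{s+1,t}-Q_{s,t}).
$$
For fixed $\lambda>0$, the differences are nonnegative, sum to $1-Q_{0,t}\to1$, and tend to zero for each fixed $s$. The sum over $s$ therefore tends to $\lambda/(2-\eta_\infty\lambda)$. It is bounded by $\lambda/\delta$, so dominated convergence applies over $j$.

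*Part (c).* Condition (S2) holds, and $F_s\asymp(1+T_s)^{-q_{\mathcal F}}$. If $q_{\mathcal F}\ge q_{\mathcal K}$, then $q_{\mathcal F}+\vartheta>1$, and Theorem 1(a) gives $M\to M_\infty$. If $q_{\mathcal F}<q_{\mathcal K}$, it gives
$$
M(T)k(T)\lesssim T^{\max\{0,1-q_{\mathcal F}-\vartheta\}-q_{\mathcal K}}\log T=o(f(T)).
$$
In both cases $G$ is regularly varying, and Theorem 1(b) applies.

*Part (d).* We compare with powers, which are the eigenfunctions of scale-invariant Volterra operators. With $\Psi$ held fixed, the proof of (4) applies to any regularly varying step weight. Use $(1+T_s)^{-z}/r(T_s)$ with $z<q_{\mathcal K}$. Since $\vartheta+z<1$,
$$
\sum_{s<t}K_{t,s}(1+T_s)^{-z}\sim\phi(z)T^{-z},\qquad\phi(z)=g\operatorname{Beta}(q_{\mathcal K}-z,1-q_{\mathcal K}).\tag{D.1}
$$
The function $\phi$ is continuous and strictly increasing, from $0$ to $\infty$, on $(-\infty,q_{\mathcal K})$. This defines $q_*$, and $z=0$ gives the limit of $\kappa_t$.

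Both $X=R_0$ and $X=Z$ solve $X_t=Y_t+\sum_{s<t}K_{t,s}X_s$, where $Y_t\asymp(1+T_t)^{-p}$ for $t\ge1$. The exponent is $p=q_{\mathcal F}$ for $R_0$ and $p=0$ for $Z$.

If $z<\min\{p,q_*\}$, then $\phi(z)<1$. Choose $t_0$ beyond which the sum in (D.1) is at most $\rho(1+T_t)^{-z}$, with $\rho<1$. Induction gives $X_t\le C(1+T_t)^{-z}$.

If $q_*<z<q_{\mathcal K}$, then $\phi(z)>1$. Beyond some $t_0$, the sum in (D.1) exceeds $(1+T_t)^{-z}$, even without its $s=0$ term, which is $O(k(T))$. Choose $c>0$ such that $X_t\ge c(1+T_t)^{-z}$ for $1\le t\le t_0$. Induction extends this to all $t\ge1$.

Together with $X_t\ge Y_t$, these bounds give the exponent $\min\{p,q_*\}$. ∎

## E Proof of the realized risk law

*Part (a).* Let $\mathcal R_t(\zeta)$ solve the DE recursion with kernel $\zeta K^{\rm DE}$. Put $\zeta_0=2/(1+\bar\kappa)$ and $\rho=\zeta_0\bar\kappa<1$. We first prove (5) uniformly for $1\le\zeta\le\zeta_0$.

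*Step 1: noise and lower bounds.* By induction, the gap lies between $\sigma^2\kappa_t^{\rm DE}$ and $\zeta_0\sigma^2\kappa_t^{\rm DE}/(1-\rho)$. By Theorem 2(b), this is the order of the last term in (5).

Let $X_t$ be the clean part. Keeping one round of feedback gives
$$
X_t\gtrsim f_m(T)+k_m(T)\sum_{s<t}a_sf_m(T_s).
$$
Also $X_s\le\|b\|^2/(1-\rho)$, so $X_t\le F_t^{\rm DE}+C\kappa_t^{\rm DE}$. This proves (5) when $\sigma^2\ge1/C_1$.

*Step 2: the clean upper bound.* Assume instead that $\sum_{s<t}a_sk_m(T_s)\le C_1$. Put
$$
M_t=\sum_{s<t}a_sX_s,\qquad\ell_i=\frac T2\Big(1+\frac1{i+1}\Big),\qquad\chi_i=\max\{X_s:s\le t,\ T_s\ge\ell_i\}.
$$
In a row $s$ with $T_s\ge\ell_i$, injections made before time $\ell_{i+1}$ are separated from $T_s$ by at least $T/[2(i+1)(i+2)]$. The remaining injections have total weight at most $\rho$. By (P2),
$$
\chi_i\le Cf_m(T)+C(i+2)^Ck_m(T)M_t+\rho\chi_{i+1}.
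$$
The $\chi_i$ are bounded and $\sum_i\rho^i(i+2)^C<\infty$. Iteration gives $X_t\lesssim f_m(T)+k_m(T)M_t$.

The same estimate holds at each earlier time, so
$$
M_{s+1}\le(1+Ca_sk_m(T_s))M_s+Ca_sf_m(T_s).
$$
Therefore $M_t\le Ce^{CC_1}\sum_{s<t}a_sf_m(T_s)$, which proves (5).

*Step 3: from orders to ratio one.* We have shown that $\mathcal R_t(\zeta_0)\le C\mathcal R_t(1)$. The function $\mathcal R_t(\zeta)$ is a polynomial with nonnegative coefficients, so it is convex for $\zeta\ge0$. For $0<\epsilon\le\zeta_0-1$,
$$
|\mathcal R_t(1\pm\epsilon)-\mathcal R_t(1)|\le\frac{\epsilon\,\mathcal R_t(\zeta_0)}{\zeta_0-1}\le C\epsilon\,\mathcal R_t(1).
$$
By Theorem 2(b) and positivity, with probability tending to one, every admissible triple satisfies
$$
(1-\epsilon)\mathcal R_t(1-\epsilon)\le R^W_{\sigma,t}\le(1+\epsilon)\mathcal R_t(1+\epsilon).
$$
Letting $\epsilon\downarrow0$ proves (a).

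*Part (b).* Write $t=t_m$.

*Step 1: memory.* Apply (C.7) to the pair $\nu^{\mathcal K}_{\rm DE},\nu^{\mathcal K}_\infty$. For $\alpha>1/4$, both $U_1^2/m$ and $\sum_{j>d}\lambda_j^2$ are $o(U_2)$ on $\mathcal I_L$ as $L\to\infty$. This gives the window estimate. The edge term is $O_L(Tx_m)=o(1)$. The top term vanishes by (C.4), because $\Phi_{\mathcal K}(1)\to\sum_j\lambda_j^2$.

Hence $K^{\rm DE}/K^\infty\to1$ uniformly up to time $t$. The triple is therefore admissible for suitable $\bar\kappa$ and $C_1$, and by (a) it suffices to treat the DE.

*Step 2: feedback.* By (C.4), $F_s^{\rm DE}\to F_s^\infty$ for each $s$. The convergence is uniform, since both sequences decrease and $F_s^\infty\to0$. Row stability then gives $\max_{s\le t}|R^{\rm DE}_{\sigma,s}-R^\infty_{\sigma,s}|\to0$. As $\sigma>0$, (1) yields
$$
R^{\rm DE}_{\sigma,t}-F_t^{\rm DE}\sim R^\infty_{\sigma,t}-F_t^\infty.
$$

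*Step 3: forcing.* Put
$$
\bar\nu=\nu_\infty^{\mathcal F}+\frac{S(1/T)}m\sum_{j\le d}\lambda_j\delta_{\lambda_j}.
$$
For fixed $y>0$, (P1) gives $|S(y/T)-S(1/T)|\,U_1(y/T)/m=o(A(1/T))$. The target mass beyond $d$ is also $o(A(1/T))$.

By the DE version of Theorem 2(a), the distribution functions of $\nu^{\mathcal F}_{\rm DE}$ and $\bar\nu$ at $y/T$ thus differ by $o(\Phi_{\mathcal F}(1/T))$. Both are bounded by $C(1+y)^C\Phi_{\mathcal F}(1/T)$. Moreover, $Q_{0,t}(y/T)\to e^{-2y}$ locally uniformly, and $Q_{0,t}(y/T)\le e^{-\delta y}$. Integration by parts as in (C.6) and dominated convergence give
$$
F_t^{\rm DE}\sim\int e^{-2T\lambda}\,d\bar\nu=f(T)+D_m(T).
$$
Finally, $F_t^\infty\sim f(T)$ by Lemma A. Adding the equivalent from Step 2 proves (b). ∎
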